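\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\sat}{\mathit{sat}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\half}{\mathsf{half}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\known}{\mathit{known}}

\title{Intruder Deduction Problem for Seminormal Locally Stable Theories and for Subterm Theories with Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho showed that the intruder deduction problem (IDP) for a locally stable theory is polynomial in the sizes of the target and of a saturated set, provided that every associative-commutative (AC) symbol has an inverse. We replace inverses by a strictly weaker hypothesis, \emph{seminormality}: it is enough that $a$ be deducible from $a\oplus a$ and $a\oplus a\oplus a$. The saturated set need only be listed modulo AC. Unless $\mathrm P=\mathrm{NP}$, this is the weakest sufficient hypothesis expressible by deductions between multiples of a sum of distinct names. For AC-convergent monoidal theories with commuting homomorphisms, its failure makes IDP NP-hard. We also remove the saturated set, which can be exponentially large, from the bound for a syntactic class. For every fixed AC-convergent theory consisting of Abelian group or exclusive-or rules, together with subterm rules headed by other symbols, IDP on normal forms is polynomial in the size of the input. The subterm rules may contain the group operators on both sides.
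\end{abstract}

\section*{Introduction}

In the symbolic model of Dolev and Yao~\cite{DY}, messages are terms and the properties of cryptographic primitives are equations. An eavesdropper who has seen a set $\Gamma$ of messages may apply public functions to them and reason modulo the equations. The \emph{intruder deduction problem} (IDP) asks whether a given message $M$ can be obtained in this way.

Abadi and Cortier~\cite{AC06} introduced \emph{locally stable} theories, in which the knowledge of the intruder is summarised by a finite saturated set $\sat(\Gamma)$. When associative-commutative (AC) symbols are present, assembling $M$ from this set leads to linear equations over $\NN$, an NP-complete problem. Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho~\cite[Theorem~2]{AFN13} (see also the subsequent article~\cite{AFN17}) obtained a bound polynomial in $|M|$ and $|\sat(\Gamma)|$ by requiring an inverse for every AC symbol, so that the equations can be solved over $\ZZ$.

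That theorem has two limitations. It excludes operators without inverses, such as set union or addition with halving. Moreover, its parameter can be very large: for Abelian groups and exclusive or, an input of size $O(n)$ can force $2^n$ terms into every saturated set, even modulo AC (Example~\ref{ex:exp}).

We address both. For the first, we observe that the equations over $\NN$ need not be solved exactly. It is enough to have a test that succeeds whenever they are solvable and succeeds only on deducible terms. A linear program followed by a system over $\ZZ$ is such a test as soon as a message can be recovered from its double and its triple. For the second, we represent knowledge by lattices and apply each rewrite rule to a whole lattice at once.

\textbf{Related Work.} Deduction is polynomial for subterm convergent theories without AC symbols~\cite{AC06}. Decidability has since been extended to subterm systems modulo shallow permutative theories, which do not include AC~\cite{EMR20}, and to contracting systems~\cite{Bunch}. Exclusive or and Abelian groups were treated together with the standard primitives in~\cite{CKRT,CS03}, and with a homomorphism in~\cite{LLT,De06}. For monoidal theories, deduction amounts to solving linear equations over a semiring~\cite{Nutt,CD12}. The combination theorems of~\cite{CD12,TGD} need disjoint signatures, so they do not apply when a group operator occurs in the other rules. Bursuc and Comon-Lundh~\cite{BC09} give a method for non-disjoint theories, in which locality and further properties have to be established for each theory.

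The test in Section~\ref{sec:semi} is not new as an algorithm. It follows the combination of linear and affine relaxations of Brakensiek, Guruswami, Wrochna and \v{Z}ivn\'y~\cite{BGWZ}. The vectors it accepts form the seminormalisation of an affine monoid, by a theorem of Reid and Roberts~\cite{RR} (see~\cite[Theorem~2.1]{BLR}), whence our terminology. What we add is the link with deduction. Our hardness results are close in spirit to the dichotomies for finite commutative semigroups in~\cite{BKMS} and for promise equations over finite monoids in~\cite{LZ}. Section~\ref{sec:subterm} builds on the locality arguments of~\cite{AC06,CKRT,CS03} and on the decompositions of left-hand sides used in YAPA~\cite{YAPA}.

\textbf{Contributions.} Throughout, the theory is fixed and AC-convergent, and the input terms are in normal form.
\begin{itemize}
\item For every locally stable theory whose AC symbols are \emph{seminormal}, IDP is polynomial in the sizes of $M$ and of a given list of representatives of $\sat(\Gamma)$ modulo AC (Theorem~\ref{thm:main}). Symbols with inverses are seminormal, and so are idempotent symbols and symbols with subtraction or halving. This strictly extends~\cite[Theorem~2]{AFN13}.
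\item Unless $\mathrm P=\mathrm{NP}$, any family of deductions between multiples of a sum of distinct names that could replace seminormality in that theorem already implies it (Theorem~\ref{thm:weakest}). If the signature is $\{\oplus\}$, or if the theory is monoidal with commuting homomorphisms, then IDP is NP-hard whenever seminormality fails (Theorem~\ref{thm:hard}).
\item For \emph{subterm theories with inverses}, IDP is polynomial in the sizes of $\Gamma$ and $M$ alone (Theorem~\ref{thm:subterm}). These theories consist of group rules and of rules, headed by other symbols, that return a subterm or a suitable linear combination of subterms. This extends the polynomial bound of~\cite{AC06} for deduction to rules containing group operators.
\end{itemize}
Section~\ref{sec:edp} draws the consequences for elementary deduction and, when there is one AC symbol, for blind signatures.

\section{Preliminaries}

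Terms are built from names, variables and a finite signature $\Sigma$. A term without variables is \emph{ground}. The intruder may apply the symbols of a subset $\Sigma_E\subseteq\Sigma$. A theory $E$ is given by the AC axioms for some binary symbols of $\Sigma_E$ and by a finite set $\R$ of rules $l\to r$ over $\Sigma_E$. Rules contain no names, $l$ is not a variable, and the variables of $r$ occur in $l$. We write $\approx_E$ for equality in $E$ and $=_{AC}$ for equality modulo AC. An \emph{$E$-context} is a term built from $\Sigma_E$ and holes $\square$.

We write $s\to t$ if some $s'=_{AC}s$ rewrites to $t$ by $\R$. All theories are assumed \emph{AC-convergent}: this relation terminates and is confluent modulo AC. Each term $t$ then has a normal form $t{\downarrow}$, unique modulo AC. In our examples $\Sigma=\Sigma_E$. A system whose steps decrease size is AC-convergent if its irreducible terms, modulo AC, carry a model of the equations in which each of them denotes itself. This criterion applies to all the systems that we introduce as examples.

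For an AC symbol $\oplus$, the \emph{$\oplus$-summands} of $t$ are its maximal subterms not headed by $\oplus$, counted with multiplicity. We write $nt$ for the sum of $n$ copies of $t$.

The size of $t$ as a tree is $|t|$. The number of distinct subterms of a term or set of terms $X$ is $\|X\|$, so $\|t\|\le|t|$. Inputs may be given as graphs with shared subterms. Multiplicities of summands are then at most $2^{\|X\|}$. By computing them in binary from the leaves upwards, one identifies all AC-equal subterms in polynomial time.

The following tasks take polynomial time on binary input~\cite[Chapters~5 and~13]{Sch}: rational linear programming; computing the Hermite normal form of the lattice generated by given integer vectors; and solving a linear system over $\ZZ$, which includes finding a particular solution and a basis of the homogeneous solutions.

\section{Deduction Problem}

For a finite set $\Gamma$ of ground terms, the relation $\Gamma\vdash M$ on ground terms is generated by
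\[
\frac{M\in\Gamma}{\Gamma\vdash M}\qquad
\frac{\Gamma\vdash M_1\quad\cdots\quad\Gamma\vdash M_n}{\Gamma\vdash f(M_1,\dots,M_n)}\ (f\in\Sigma_E)\qquad
\frac{\Gamma\vdash N}{\Gamma\vdash M}\ (M\approx_E N).
\]
Equivalently, $M\approx_E C[M_1,\dots,M_n]$ for an $E$-context $C$ and terms $M_j\in\Gamma$. Since the rules contain no names, both $\approx_E$ and $\vdash$ are preserved when names are replaced by ground terms.

\subsection{Locally Stable Theories}

Let $c_E$ be the maximum of the sizes of the sides of the rules and of one plus the largest arity. Write $s\stackrel h\to t$ if, for a rule $l\to r$, either $s=_{AC}l\theta$ and $t=r\theta$, or $s=_{AC}l\theta\oplus u$ and $t=_{AC}r\theta\oplus u$.

\begin{definition}[Locally Stable~\cite{AC06,AFN13}]\label{def:ls}
The theory $E$ is \emph{locally stable} if each finite set $\Gamma$ of ground normal forms has a finite, computable, AC-closed set $\sat(\Gamma)$ with the following properties.
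\begin{enumerate}
\item It contains $\Gamma$.
\item It contains each subterm $f(T_1,\dots,T_n)$ of its members for which $f\in\Sigma_E$ and all $T_j\in\sat(\Gamma)$.
\item Suppose $C[S_1,\dots,S_n]\stackrel h\to M$, where $C$ is an $E$-context with $|C|\le c_E$ and the $S_j$ are $\oplus$-sums of members of $\sat(\Gamma)$. Then $M$ rewrites in zero or more steps to a term AC-equal to $C'[S'_1,\dots,S'_m]$, where $C'$ is an $E$-context with $|C'|\le c_E^2$ and the $S'_j$ are again such sums.
\item It contains the normal forms of its members.
\item Its members are deducible from $\Gamma$.
\end{enumerate}
\end{definition}

Our algorithm uses local stability only through the following known consequence.

\begin{lemma}[{\cite{AC06}, \cite[Lemma~2]{AFN13}}]\label{lem:context}
Let $E$ be locally stable, $\Gamma$ a finite set of ground normal forms and $M$ a ground normal form. Then $\Gamma\vdash M$ if and only if $M=_{AC}C[T_1,\dots,T_n]$ for some $E$-context $C$ and $T_1,\dots,T_n\in\sat(\Gamma)$.
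\end{lemma}

\section{Locally Stable Theories with Seminormal AC Symbols}\label{sec:semi}

\begin{definition}[Seminormal]\label{def:semi}
An AC symbol $\oplus$ is \emph{seminormal} in $E$ if, for some $k\ge1$, the sum $s=a_1\oplus\dots\oplus a_k$ of $k$ distinct names satisfies
\[
\{2s,\,3s\}\vdash s .
\]
The theory $E$ is \emph{seminormal} if all its AC symbols are.
\end{definition}

\begin{remark}\label{rem:inv}
Hypothesis $(*)$ of~\cite{AFN13} is that $x\oplus i(x)\approx_E e$, where $e$ is neutral for $\oplus$. It gives $3a\oplus i(2a)\approx_E a$, hence seminormality with $k=1$. Since $na$ is deducible from $\{2a,3a\}$ for every $n\ge2$, each of the following equations also suffices on its own:
\[
nx=x\quad(n\ge2),\qquad \mathsf{div}(nx)=x\quad(n\ge2),\qquad \mathsf{sub}(x\oplus y,y)=x .
\]
\end{remark}

\begin{lemma}\label{lem:descent}
Let $\oplus$ be seminormal, with $k$ as in Definition~\ref{def:semi}, and let $N$ be a ground term with at least $k$ $\oplus$-summands. If $\Gamma\vdash nN$ for all sufficiently large $n$, then $\Gamma\vdash N$.
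\end{lemma}

\begin{proof}
Otherwise there is a largest $n\ge1$ with $\Gamma\nvdash nN$. Both $2nN$ and $3nN$ are deducible. Modulo AC, the term $nN$ is obtained from $s$ by replacing names by ground terms. Hence $\{2nN,3nN\}\vdash nN$, a contradiction.
\end{proof}

The algorithm of the next lemma accepts a relation lying between AC-matching and deduction. On a saturated set and a normal target, these two coincide by Lemma~\ref{lem:context}.

\begin{lemma}\label{lem:sandwich}
Let $E$ be seminormal. There is an algorithm that takes a finite set $B$ of ground terms and a ground term $M$, runs in time polynomial in $\|B\|+\|M\|$, and satisfies:
\begin{enumerate}
\item if $M=_{AC}C[T_1,\dots,T_n]$ for an $E$-context $C$ and $T_j\in B$, then it accepts;
\item if it accepts, then $B\vdash M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give the algorithm in part A, its test for sums in part B, and the verification in part C.

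\medskip\noindent A) \textbf{Algorithm 1.} Visit the subterms $N$ of $M$, modulo AC, in order of increasing size. Mark $N$ in each of the following cases.
\begin{enumerate}
\item $N$ is AC-equal to a member of $B$.
\item $N=f(N_1,\dots,N_n)$, where $f\in\Sigma_E$ is not AC and all $N_j$ are marked.
\item $N$ is headed by an AC symbol and passes the test of part B.
\end{enumerate}
Accept if $M$ is marked.

\medskip\noindent B) \textbf{The test for sums.} Write $N=_{AC}\alpha_1m_1\oplus\dots\oplus\alpha_rm_r$, where $m_1,\dots,m_r$ are its distinct $\oplus$-summands. Take the marked $m_j$, together with the members of $B$ all of whose $\oplus$-summands are among $m_1,\dots,m_r$. Let $g_1,\dots,g_q\in\NN^r\setminus\{0\}$ be the multiplicity vectors of these terms, and let $G$ be the monoid generated by the vectors. Let $k$ be the constant of Definition~\ref{def:semi} for $\oplus$.

If $\alpha_1+\dots+\alpha_r<k$, the test succeeds exactly when $\alpha\in G$. This is checked by trying all sums of fewer than $k$ generators. Otherwise, put
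\[
P=\Bigl\{\lambda\in\QQ^q:\lambda\ge0,\ \sum_j\lambda_jg_j=\alpha\Bigr\},\qquad
J=\{j:\lambda_j>0\text{ for some }\lambda\in P\}.
\]
The test succeeds if $P\neq\emptyset$ and the system $\sum_{j\in J}z_jg_j=\alpha$ has a solution over $\ZZ$. The set $J$ is found by maximising each $\lambda_j$ over $P$. Thus the test, and with it Algorithm~1, takes polynomial time.

In both cases the test succeeds if $\alpha\in G$, because a solution over $\NN$ belongs to $P$ and is therefore supported in $J$.

Conversely, suppose that it succeeds in the second case. Averaging one witness for each $j\in J$ gives $\lambda\in P$ with support exactly $J$. Extend $z$ by zeros, and choose an integer $d\ge1$ such that $d\lambda$ is integral and $d\lambda+z\ge0$. Then $d\alpha$ and $(d+1)\alpha$ lie in $G$. Consequently
\begin{equation}\label{eq:multiples}
n\alpha\in G\qquad\text{for all }n\ge d^2 .
\end{equation}

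\medskip\noindent C) \textbf{Correctness.} For the second assertion, we show by induction that marked terms are deducible from $B$. Cases 1 and 2 are immediate. In case 3, the $g_j$ represent deducible terms, and hence so do all nonzero elements of $G$. Either $\alpha\in G$, or $N$ has at least $k$ summands and~\eqref{eq:multiples} holds. In the latter case Lemma~\ref{lem:descent} gives $B\vdash N$.

For the first assertion, we show by induction on $|N|$ that a subterm $N=_{AC}C[T_1,\dots,T_n]$ of $M$ is marked. If $C$ is a hole, case 1 applies. If the head of $C$ is not AC, the induction hypothesis applies to the arguments of $N$, and case 2 marks $N$. Suppose that $C$ is headed by an AC symbol $\oplus$. Each $\oplus$-summand of $C$ is either a hole, filled by a member of $B$, or a context with another head. Once filled, a context of the latter kind is an $\oplus$-summand of $N$, and it is marked by induction. Hence $\alpha\in G$, and case 3 marks $N$.
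\end{proof}

\begin{theorem}\label{thm:main}
Let $E$ be a seminormal locally stable theory, $\Gamma$ a finite set of ground normal forms and $M$ a ground normal form. Given a set $B$ of representatives of $\sat(\Gamma)$ modulo AC, one can decide $\Gamma\vdash M$ in time polynomial in $\|B\|+\|M\|$.
\end{theorem}

\begin{proof}
Run Algorithm~1. If $\Gamma\vdash M$, it accepts by Lemmas~\ref{lem:context} and~\ref{lem:sandwich}. If it accepts, then $B\vdash M$, and so $\Gamma\vdash M$ by condition~5 of Definition~\ref{def:ls}.
\end{proof}

By Remark~\ref{rem:inv}, this contains~\cite[Theorem~2]{AFN13}. As in that theorem, the cost of constructing the saturated set is not counted. The next two theories have no inverses and are covered by Theorem~\ref{thm:main}.

\begin{example}[Periodic Operators]
Let $\Sigma=\{\oplus\}$ and $\R=\{nx\to x\}$ with $n\ge2$. The case $n=2$ is set union. Normal forms have multiplicities below $n$, so the normal forms deducible from $\Gamma$ form a finite computable set. This set satisfies Definition~\ref{def:ls}, with $C'=\square$ in condition~3.
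\end{example}

\begin{example}[Addition with Halving]
Let $\Sigma=\{\oplus,\half\}$ and $\R=\{\half(x\oplus x)\to x\}$, so that $c_E=4$. We check local stability. Let $A$ be the set of subterms of $\Gamma$ not headed by $\oplus$, modulo AC. Sums of members of $A$ are normal forms, and we view them as vectors in $\NN^A$.

Start with $F=\Gamma$. As long as possible, add to $F$ a vector of $\NN^A$ outside the monoid $\NN F$ that is either a term $\half(u)\in A$ with $u\in\NN F$, or half the sum of a subset of $F$. There are finitely many additions of the first kind. Let $F_0$ be the value of $F$ after the last one, or $\Gamma$ if there is none. All later vectors are integer points of the cone spanned by $F_0$, and these points form finitely many translates of $\NN F_0$. By Dickson's lemma the process stops. At that stage $2v\in\NN F$ implies $v\in\NN F$ for $v\in\NN^A$, as one sees by reducing the coefficients modulo~$2$.

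Let $\sat(\Gamma)$ consist of the terms in $\NN F$ that are subterms of AC-variants of members of $F$. Conditions 1, 2, 4 and 5 hold by construction. In condition~3, a context that produces a head redex is $\half(\square)$, $\half(\square\oplus\square)$ or $\half(\square)\oplus\square$, up to commutativity. The result of the step then lies in $\NN F$.

Both stages of the test are needed here. The term $2a\oplus b$ is an integer combination of $a\oplus b$ and $b$, and $2a$ is a nonnegative rational multiple of $3a$. By Lemma~\ref{lem:context}, however, $\{a\oplus b,b\}\nvdash2a\oplus b$ and $\{3a\}\nvdash2a$.
\end{example}

\subsection{Theories That Are Not Seminormal}

Our reductions are from Exact Cover by 3-Sets, which is NP-complete~\cite{GJ}. An instance is a family of three-element subsets $T_1,\dots,T_q$ of $\{a_1,\dots,a_n\}$, and the question is whether some subfamily partitions this set. We regard the $a_p$ as names, identify each $T_j$ with the sum of its elements, and put
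\begin{equation}\label{eq:cover}
\Gamma=\{T_1,\dots,T_q\},\qquad M=a_1\oplus\dots\oplus a_n .
\end{equation}
In any theory, an exact cover gives $\Gamma\vdash M$.

A \emph{deduction between multiples} is a sequent $\{n_1s,\dots,n_js\}\vdash ms$, where $s$ is a sum of one or more distinct names and $n_1,\dots,n_j,m\ge1$.

\begin{theorem}\label{thm:weakest}
There is a locally stable theory $E_0$, with one AC symbol $\oplus$, such that:
\begin{enumerate}
\item deciding $\Gamma\vdash M$ for normal forms is NP-hard, even if $\sat(\Gamma)$ is given with the input;
\item every deduction between multiples either holds in $E_0$ or implies seminormality of $\oplus$ in every theory where it holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Sigma=\{\oplus,\bot\}$ and the rules $x\oplus x\to\bot$ and $x\oplus\bot\to\bot$. The ground normal forms are $\bot$ and the sums of distinct names, and every reducible term has normal form $\bot$. The deducible normal forms are $\bot$ and the sums of pairwise disjoint members of $\Gamma\setminus\{\bot\}$. Let $\sat(\Gamma)$ consist of $\bot$ and the deducible subterms of AC-variants of members of $\Gamma$. This set satisfies Definition~\ref{def:ls}, with $C'=\bot$ in condition~3.

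For the instance~\eqref{eq:cover}, $\sat(\Gamma)$ consists of $\bot$ and the twelve AC-variants of each $T_j$. Also, $\Gamma\vdash M$ holds exactly when there is an exact cover. This proves the first assertion.

A deduction between multiples holds in $E_0$ if $m\ge2$, since then $ms\approx_{E_0}\bot$. It also holds if some $n_i=1$. In the remaining case $m=1$ and every $n_is$ is deducible from $\{2s,3s\}$, so the deduction implies $\{2s,3s\}\vdash s$.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, a family of such deductions can replace the hypothesis of Theorem~\ref{thm:main} only if it implies that hypothesis.

For two classes of theories we can show that every failure of seminormality causes hardness. Call $E$ \emph{commutative monoidal} if $\Sigma_E$ consists of $\oplus$, a constant $e$ and unary symbols, and the following equations hold in $E$ for all unary $h,h'\in\Sigma_E$:
\[
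x\oplus e=x,\qquad h(e)=e,\qquad h(x\oplus y)=h(x)\oplus h(y),\qquad h(h'(x))=h'(h(x)).
\]
Further equations are allowed.

\begin{lemma}\label{lem:semiring}
Let $S$ be a commutative semiring with $1\notin2S+3S$. Suppose that $s_1,\dots,s_q\in S$ satisfy $\sum_{j:\,a_p\in T_j}s_j=1$ for every $p$. Then $T_1,\dots,T_q$ contains an exact cover.
\end{lemma}

\begin{proof}
We first pass to a quotient in which $2=3$ and $1\ne2$. The ideal $I=2S+3S$ contains all integers greater than $1$. Let $\sqrt I$ be the set of elements with a positive power in $I$. Suppose that $\{b,c\}=\{2,3\}$ and $(u+bv)^m\in I$. For large $N$,
\[
(u+cv)^N=u^{N-m}(u+bv)^m+\sum_{j=1}^N\Bigl(\tbinom Njc^j-\tbinom mjb^j\Bigr)u^{N-j}v^j ,
\]
and every integer coefficient in the sum is at least $2$. Hence $u+2v\in\sqrt I$ if and only if $u+3v\in\sqrt I$. The equivalence relation generated by the pairs $(u+2v,u+3v)$ is a semiring congruence, and $\sqrt I$ is a union of its classes. Since $2\in\sqrt I$ and $1\notin\sqrt I$, the quotient is as required.

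Work in this quotient, and let $Z=\{w:1+w=1\}$. This set contains $0$, is closed under addition, and does not contain $1$. It is also closed under multiplication by each $s_j$. Indeed, we have $1=s_j+v$ for some $v$, so for $w\in Z$,
\[
1+s_jw=s_j(1+w)+v=1 .
\]
If $i\ne j$ and $T_i$ meets $T_j$, then $1=s_i+s_j+v$ for some $v$. Squaring gives $1=2s_is_j+v'$ for some $v'$. As $2=3$, it follows that $s_is_j\in Z$.

Now expand $1=\prod_p\sum_{j:\,a_p\in T_j}s_j$. In each monomial, the indices select a subfamily that covers all the names. If there were no exact cover, each monomial would have a factor $s_is_j$ with $i\ne j$ and $T_i\cap T_j\neq\emptyset$. Each would then lie in $Z$, giving $1\in Z$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $E$ be AC-convergent, and suppose that $\Sigma_E=\{\oplus\}$ or that $E$ is commutative monoidal. If the AC symbol $\oplus$ is not seminormal, then IDP for $E$, with input $\Gamma$ and $M$ in normal form, is NP-hard.
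\end{theorem}

\begin{proof}
Write $\sigma_n=a_1\oplus\dots\oplus a_n$. In each case we show that the terms in~\eqref{eq:cover} are normal forms and that $\Gamma\vdash M$ implies an exact cover.

\emph{Case $\Sigma_E=\{\oplus\}$.} It suffices to show that every sum of names $w\approx_E\sigma_n$ is AC-equal to $\sigma_n$. Suppose not. After replacing any other names in $w$ by $2a_1$, we may assume that $w$ uses only $a_1,\dots,a_n$ and that some $a_j$ has multiplicity $c\ne1$ in it. Replacing $a_j$ by $a_j\oplus b$, for a new name $b$, gives
\[
\sigma_n\oplus b\approx_E w\oplus cb\approx_E\sigma_n\oplus cb ,
\]
where $cb$ is omitted if $c=0$. In that case $\sigma_n\oplus b\approx_E\sigma_n\oplus2b$ follows, so the identity between the outer terms holds for some $c\ge2$. Applying it to each name of $\sigma_{n+1}$ in turn yields $\sigma_{n+1}\approx_Ec\,\sigma_{n+1}$. Then $\oplus$ is seminormal, a contradiction.

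\emph{Commutative monoidal case.} As in~\cite{Nutt,CD12}, the $\Sigma_E$-terms in one variable, modulo $E$, form a semiring $S$ under $\oplus$ and composition. It is generated by the unary symbols, so it is commutative. An equality $1=2s+3t$ would give $a\approx_E s(2a)\oplus t(3a)$. Hence $1\notin2S+3S$.

If $\Gamma\vdash M$, then $M\approx_E s_1(T_1)\oplus\dots\oplus s_q(T_q)$ for some $s_j\in S$. Replacing all names except $a_p$ by $e$ gives the equations of Lemma~\ref{lem:semiring}. Hence there is an exact cover.

Finally, suppose that some $\sigma_n$ is reducible. Then some left-hand side is a sum of $k$ distinct variables, so all sums inside normal forms have fewer than $k$ summands. Take a prime $p\ge k$ and put $t=\sigma_p{\downarrow}$. The cyclic shift of $a_1,\dots,a_p$ fixes $t$ modulo AC. A permutation of order $p$ that fixes a sum with fewer than $p$ summands fixes each summand, and one that fixes $h(u)$ fixes $u$. So the shift fixes every leaf of $t$, and no $a_j$ occurs in $t$. Replacing names by $e$ in $\sigma_p\approx_E t$ now gives $a_1\approx_E t\approx_E e$. Thus $1=0\in2S+3S$, a contradiction.
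\end{proof}

Unlike Theorem~\ref{thm:weakest}, this result measures only $\Gamma$ and $M$. It neither assumes local stability nor bounds a saturated set.

\section{Subterm Theories with Inverses}\label{sec:subterm}

In this section there is at least one AC symbol; the case with none is covered by~\cite{AC06}. Each AC symbol $\oplus$ comes with its own symbols $e=e_\oplus$ and $i=i_\oplus$ in $\Sigma_E$ and with an exponent $n_\oplus\in\{0,2,3,\dots\}$. Its \emph{group rules} are $x\oplus e\to x$ together with
\[
\begin{array}{ll}
x\oplus i(x)\to e,\quad i(e)\to e,\quad i(i(x))\to x,\quad i(x\oplus y)\to i(x)\oplus i(y)&\text{if }n_\oplus=0,\\[2pt]
n_\oplus x\to e,\quad i(x)\to(n_\oplus-1)x&\text{if }n_\oplus\ge2.
\end{array}
\]
Exponent $0$ gives Abelian groups, and exponent $2$ gives exclusive or. Already for these two theories, no choice of saturated set gives a polynomial algorithm.

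\begin{example}[Large Saturated Sets]\label{ex:exp}
In either theory, let $\Gamma$ consist of $a_1\oplus\dots\oplus a_n$ and the normal forms of $b_j\oplus i(a_j)$ for $1\le j\le n$. All $2^n$ sums $c_1\oplus\dots\oplus c_n$ with $c_j\in\{a_j,b_j\}$ are deducible. In a deducible term, the coefficient of $a_j$ plus that of $b_j$ is independent of $j$, modulo the exponent. So no nonempty proper part of one of these sums is deducible. The context in Lemma~\ref{lem:context} must therefore be a hole, and every saturated set contains all $2^n$ sums.
\end{example}

An \emph{$\oplus$-term} is a term headed by $\oplus$, $i_\oplus$ or $e_\oplus$. Every other term is an \emph{$\oplus$-atom}. The \emph{$\oplus$-atoms of $t$} are its maximal subterms that are $\oplus$-atoms. Function symbols that belong to none of the groups are \emph{standard}.

The \emph{children} of a term with a standard head are its arguments, and those of an $\oplus$-term are its $\oplus$-atoms. The \emph{components} of a term are its children, their children, and so on. A component of $l$ is \emph{$\oplus$-visible} if it is not a variable, or is an argument of a standard symbol in $l$, or is a child of a component that is an $\oplus$-term.

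\begin{definition}[Subterm Theory with Inverses]\label{def:sub}
An AC-convergent theory is a \emph{subterm theory with inverses} if $\R$ consists of the group rules of all its AC symbols and of \emph{additional rules} $l\to r$ such that:
\begin{enumerate}
\item the head of $l$ is standard;
\item for some AC symbol $\oplus$, depending on the rule, $r$ is built with $\oplus$ and $i_\oplus$ from ground terms and $\oplus$-visible components of $l$.
\end{enumerate}
\end{definition}

The second condition holds whenever $r$ is ground or a proper subterm of $l$. With a single AC symbol all components are visible, so $r$ may be any linear combination of ground terms and proper subterms of $l$.

\begin{example}[Key Reuse and Related Keys]
Add to exclusive or a constant $c$ and the rules
\begin{gather*}
\mathsf{dec}(\enc(x,z),z)\to x,\qquad
\mathsf{leak}(\enc(x,z),\enc(y,z))\to x\oplus y,\\
\mathsf{rec}(\enc(x,k_1),\enc(y,k_2))\to k_1,
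\end{gather*}
the last one for each $(k_1,k_2)\in\{(z,z\oplus c),(z\oplus c,z),(e,c),(c,e)\}$. Reusing a key reveals the sum of the plaintexts, and using two keys that differ by $c$ reveals the keys. On normal keys, the four patterns match exactly the pairs that differ by $c$. The irreducible terms therefore carry a model of the rules, and the system is AC-convergent. This is a subterm theory with inverses in which the group operator occurs on both sides of the additional rules.
\end{example}

Fix a subterm theory with inverses, and let $\mathcal A$ be the set of ground normal forms modulo AC. No additional rule is headed by a group symbol. Hence an $\oplus$-term is normal exactly when its $\oplus$-atoms are normal and no group rule of $\oplus$ applies above them. It follows that, for each $\oplus$, the set $\mathcal A$ is a free $\ZZ/n_\oplus\ZZ$-module whose basis is the set of normal ground $\oplus$-atoms. The $\oplus$-atoms of $t\in\mathcal A$ are the basis elements with nonzero coefficient in $t$. We use $+$, $-$ and $\sum$ for the module operations when the AC symbol is clear.

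Given $\Gamma$ and $M$ in normal form, let $U\subseteq\mathcal A$ consist of the members of $\Gamma\cup\{M\}$ and their components. Let $V_\oplus$ be the submodule spanned by the $\oplus$-atoms in $U$, and let $\pi_\oplus:\mathcal A\to V_\oplus$ be the coordinate projection. Note that $U\subseteq V_\oplus$ for every $\oplus$. The algorithm maintains submodules $L_\oplus\subseteq V_\oplus$, and $D$ always denotes $U\cap\bigcup_\oplus L_\oplus$.

\medskip\noindent A) \textbf{Reduction of a rule to linear systems.} Let $l\to r$ be an additional rule. With $\oplus$ as in Definition~\ref{def:sub}, write
\[
r\approx_E g+\sum_j\delta_jr_j ,
\]
where $g$ is a ground term over $\Sigma_E$ without names, $\delta_j=\pm1$, and the $r_j$ are $\oplus$-visible components of $l$.

A \emph{typing} $\tau$ assigns to each component of $l$ an element of $U$, an AC symbol, or the mark $\ast$. For each component $s$ whose type is an AC symbol $\otimes$, introduce an unknown $X_s\in V_\otimes$. For every AC symbol $\otimes$, put
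\[
p_\otimes(s)=\begin{cases}\tau(s)&\text{if }\tau(s)\in U,\\ X_s&\text{if }\tau(s)=\otimes,\\ 0&\text{otherwise.}\end{cases}
\]
In the last case we call $s$ \emph{foreign} to $\otimes$. The condition $\known(s)$ means $\tau(s)\in D$ if $\tau(s)\in U$; it means $X_s\in L_\otimes$ if $\tau(s)=\otimes$; and it is true if $\tau(s)=\ast$. The \emph{system of $\tau$} consists of the following requirements.
\begin{enumerate}
\item[(a)] Each argument $s$ of the head of $l$ satisfies $\known(s)$.
\item[(b)] Let $s=f(s_1,\dots,s_n)$ be a component with $f$ standard. Either $\tau(s)=\ast$ and $\known(s_j)$ holds for all $j$, or all $\tau(s_j)$ lie in $U$ and $\tau(s)=f(\tau(s_1),\dots,\tau(s_n))\in U$.
\item[(c)] Let the component $s$ be an $\otimes$-term. Write $s\approx_E\sum_j\varepsilon_js_j$, where $s_j$ runs over the occurrences of its children and $\varepsilon_j=\pm1$. Then
\[
\tau(s)\in U\cup\{\otimes\},\qquad p_\otimes(s)=\sum_j\varepsilon_j\,p_\otimes(s_j),
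\]
and each $s_j$ foreign to $\otimes$ satisfies $\known(s_j)$. If $\tau(s)\in U$, then no $s_j$ is foreign to $\otimes$.
\item[(d)] Each $r_j$ foreign to $\oplus$ satisfies $\known(r_j)$.
\end{enumerate}
The \emph{output} of a solution is $Y=\sum_j\delta_j\,p_\oplus(r_j)\in V_\oplus$. Once $\tau$ is fixed, the system is a conjunction of checks without unknowns, linear equations and memberships $X_s\in L_\otimes$.

\medskip\noindent B) \textbf{Algorithm 2.} Initialise each $L_\oplus$ to the submodule generated by $\Gamma$. Repeat the following steps until no $L_\oplus$ changes. Adding elements means passing to the submodule generated.
\begin{enumerate}
\item Add to every $L_\oplus$ the members of $D$, and the terms $f(u_1,\dots,u_n)\in U$ with $f\in\Sigma_E$ standard and all $u_j\in D$.
\item For each additional rule and each typing, add the outputs of all solutions to the corresponding $L_\oplus$.
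\end{enumerate}
Accept if $M\in D$.

\begin{lemma}\label{lem:sound}
At all times, every element of every $L_\oplus$ is deducible from $\Gamma$.
\end{lemma}

\begin{proof}
The deducible normal forms are a submodule for every AC symbol, so only the outputs in step~2 need an argument. Fix a solution of the system of $\tau$. For a variable $x$ of $l$, let $x\theta$ be $\tau(x)$ if $\tau(x)\in U$, be $X_x$ if $\tau(x)$ is an AC symbol, and be $e_\oplus$ if $\tau(x)=\ast$. Put $[s]=(s\theta){\downarrow}$. We claim that, for each component $s$:
\begin{itemize}
\item if $\tau(s)\in U$, then $[s]=\tau(s)$;
\item if $\tau(s)=\otimes$, then the $\otimes$-difference $[s]-X_s$ is deducible;
\item if $\tau(s)=\ast$, then $[s]$ is deducible.
\end{itemize}
The claim for $s$ has two consequences. First, $\known(s)$ implies that $[s]$ is deducible. Second, the $\otimes$-difference $[s]-p_\otimes(s)$ is deducible whenever $s$ is not foreign to $\otimes$ or satisfies $\known(s)$.

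We prove the claim by induction on $s$. For variables it holds by the definition of $\theta$. For a standard head it follows from (b) and the first consequence. Let $s$ be an $\otimes$-term. By (c),
\[
[s]-p_\otimes(s)=\sum_j\varepsilon_j\bigl([s_j]-p_\otimes(s_j)\bigr),
\]
and each difference on the right is deducible. This settles the case $\tau(s)=\otimes$. If $\tau(s)\in U$, each $s_j$ has type in $U\cup\{\otimes\}$. Since $s_j$ is an $\otimes$-atom, (b) and (c) allow it type $\otimes$ only if it is a variable. Every difference on the right is therefore zero, and $[s]=\tau(s)$. The claim follows.

By (a), the term $l\theta$ is deducible, and hence so is $r\theta$. The term $g$ is deducible, and by (d) so is each $[r_j]-p_\oplus(r_j)$. Subtracting these from $r\theta$, with the signs $\delta_j$, shows that $Y$ is deducible.
\end{proof}

\begin{lemma}\label{lem:complete}
When Algorithm~2 stops, $D$ contains every deducible member of $U$.
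\end{lemma}

\begin{proof}
By step~1, we have $U\cap L_\oplus=D$ for every $\oplus$. Define $K\subseteq\mathcal A$ by induction on size. A term $t$ belongs to $K$ if one of the following holds:
\begin{itemize}
\item $t\in D$;
\item $t\notin U$ and $t=f(t_1,\dots,t_n)$, with $f\in\Sigma_E$ standard and all $t_j\in K$;
\item $t\notin U$ is an $\oplus$-term, $\pi_\oplus(t)\in L_\oplus$, and all $\oplus$-atoms of $t$ lie in $K\cup U$.
\end{itemize}
Then $K\cap U=D\supseteq\Gamma$, and $K\cup U$ is closed under taking children. Moreover, for every $\oplus$ and every $t\in\mathcal A$,
\begin{equation}\label{eq:K}
t\in K\iff\pi_\oplus(t)\in L_\oplus\text{ and all $\oplus$-atoms of $t$ lie in }K\cup U .
\end{equation}
For $t\in U$, this is the equality $U\cap L_\oplus=D$. For an $\oplus$-atom $t\notin U$, it holds because $\pi_\oplus(t)=0$. For an $\oplus$-term $t\notin U$, it is the definition.

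It suffices to prove that $f(t_1,\dots,t_n){\downarrow}\in K$ whenever $f\in\Sigma_E$ and all $t_j\in K$, since $K$ then contains all deducible normal forms. By~\eqref{eq:K}, the set $K$ is a submodule for each AC symbol, which handles the group symbols. If $f$ is standard and $f(t_1,\dots,t_n)$ is normal, this term lies in $K$ by definition when it is outside $U$, and by step~1 when it is in $U$. These two facts already show that $K$ contains every ground normal form over $\Sigma_E$ without names.

In the remaining case $f$ is standard and $f(t_1,\dots,t_n)$ is reducible. Its arguments are normal, so it is AC-equal to $l\theta$ for an additional rule $l\to r$, and $s\theta$ is normal for every component $s$ of $l$. We have:
\begin{enumerate}
\item[(i)] if the component $s$ is not a variable, or is an argument of a standard symbol in $l$, then $s\theta\in K\cup U$;
\item[(ii)] if $s$ is $\otimes$-visible, then all $\otimes$-atoms of $s\theta$ lie in $K\cup U$.
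\end{enumerate}
Statement (i) follows by descending from the head of $l$: each such $s\theta$ is one of the $t_j$, or a child of $s'\theta$ for a non-variable component $s'$ above $s$. Statement (ii) follows from (i), except when $s$ is a variable child of an $\otimes$-term $s'$. In that case the $\otimes$-atoms of $s\theta$ are $\otimes$-atoms of $s'\theta$, and (i) applies to $s'$.

Define a typing as follows. If $s\theta\in U$, put $\tau(s)=s\theta$. If $s\theta$ is an $\otimes$-term outside $U$, put $\tau(s)=\otimes$ and $X_s=\pi_\otimes(s\theta)$. Otherwise put $\tau(s)=\ast$. If $s$ is foreign to $\otimes$, then $s\theta$ is an $\otimes$-atom outside $U$. Hence $p_\otimes(s)=\pi_\otimes(s\theta)$ for all $s$ and $\otimes$. By~\eqref{eq:K}, $s\theta\in K$ implies $\known(s)$. With (ii), this shows that every $\otimes$-visible component foreign to $\otimes$ satisfies $\known$.

We check that these values solve the system of $\tau$. Requirement (a) holds because $t_j\in K$, and (d) has just been shown. For (b), statement (i) leaves two cases. Either $s\theta\in U$ and its arguments lie in $U$, or $s\theta\in K\setminus U$ and its arguments lie in $K$. For (c), the term $s\theta$ is an $\otimes$-term, the equation follows from the linearity of $\pi_\otimes$, and the $s_j$ are $\otimes$-visible. If $s\theta\in U$, a foreign $s_j$ would give a child of $s\theta$ outside $U$, which is impossible.

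Since the algorithm has stopped, the output $\pi_\oplus(\sum_j\delta_j\,r_j\theta)$ lies in $L_\oplus$. By (ii) and~\eqref{eq:K}, we get $\sum_j\delta_j\,r_j\theta\in K$. As $g{\downarrow}\in K$, we conclude that $f(t_1,\dots,t_n){\downarrow}=(r\theta){\downarrow}\in K$.
\end{proof}

The running time needs care in exponent $0$. Increasing chains of sublattices of $\ZZ^d$ can be arbitrarily long, and feeding solutions back into new systems could make the coefficients grow. The next proof rules out both problems.

\begin{lemma}\label{lem:time}
Algorithm~2 can be implemented in time polynomial in $\|\Gamma\cup\{M\}\|$.
\end{lemma}

\begin{proof}
The theory is fixed, so there are polynomially many typings. Let $d$ be the rank of $V_\oplus$. We store $L_\oplus$ as the Hermite normal form of its preimage in $\ZZ^d$. With auxiliary unknowns for memberships and congruences, each system becomes a linear system over $\ZZ$. If it is solvable, its outputs form a set $Y_0+\ZZ Y_1+\dots+\ZZ Y_m$, and it is enough to add $Y_0,\dots,Y_m$. Each update is thus polynomial in the size of the input and of the stored matrices. It remains to bound these matrices and the number of strict enlargements.

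If $n_\oplus\ge2$, the preimage contains $n_\oplus\ZZ^d$. The entries are then at most $n_\oplus$, and there are at most $d\log_2n_\oplus$ enlargements.

Let $n_\oplus=0$ and write $L=L_\oplus$. The coordinates of the members of $U$ are bounded in absolute value by $H=2^{\|\Gamma\cup\{M\}\|}$. Call a vector \emph{short} if its coordinates are at most $\kappa H$ in absolute value, where $\kappa\ge1$ depends only on $E$ and is chosen below. We prove the invariant that \emph{the rational span $\QQ L$ is spanned by short vectors belonging to $L$.}

Initialisation and step~1 add only members of $U$. Consider a solvable system in step~2 with outputs in $V_\oplus$, and let $X=(X_1,\dots,X_m)$ list its unknowns of type $\oplus$. The constraints involving $X$ involve no other unknowns. They have the form
\[
a_jX-b_j=0\qquad\text{or}\qquad a_jX-b_j\in L,
\]
and the output is $Y=cX+b_0$. Here $a_j,c\in\ZZ^m$ are rows of scalars, and only finitely many such families of rows arise from $E$. Each $b_j$, including $b_0$, is a signed sum of boundedly many members of $U$. There are two cases.
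\begin{enumerate}
\item The row $c$ is not in the rational span of the $a_j$. Choose $z\in\ZZ^m$ with $a_jz=0$ for all $j$ and $\mu=cz\ne0$. For any basis element $u$ of $V_\oplus$, adding $(z_1u,\dots,z_mu)$ to $X$ preserves the constraints and changes the output by $\mu u$. The new lattice therefore contains all the vectors $\mu u$, and these span $\QQ^d$.
\item We have $\mu c=\sum_j\lambda_ja_j$ for integers $\lambda_j$ and $\mu\ne0$. Put $w=\mu b_0+\sum_j\lambda_jb_j$. Every output satisfies
\[
\mu Y=w+\sum_j\lambda_j(a_jX-b_j)\in w+L .
\]
So the new lattice contains $w$, and its rational span is $\QQ L+\QQ w$.
\end{enumerate}
The integers $\mu$ and $\lambda_j$ can be fixed once for each family of rows. Hence a single $\kappa$ makes all the vectors $\mu u$ and $w$ short, and the invariant holds.

At any stage, choose short vectors of $L$ that form a basis of $\QQ L$, and let $W$ be the lattice they generate. Each coset of $W$ in $\QQ L\cap\ZZ^d$ has a representative with coordinates at most $d\kappa H$ in absolute value. So there are at most $\Delta=(2d\kappa H+1)^d$ cosets, and $\log_2\Delta$ is polynomial in the size of the input.

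A strict enlargement that preserves the rank at least doubles the index of $W$. Thus at most $\log_2\Delta$ of them occur at each rank, and the rank increases at most $d$ times. By the same doubling argument, $L$ is generated by the basis of $W$ and at most $\log_2\Delta$ of the representatives. The Hermite normal form depends only on $L$ and is computable in polynomial time from these generators, so it has polynomial size.
\end{proof}

\begin{theorem}\label{thm:subterm}
Let $E$ be a fixed subterm theory with inverses. For a finite set $\Gamma$ of ground normal forms and a ground normal form $M$, the relation $\Gamma\vdash M$ is decidable in time polynomial in $\|\Gamma\cup\{M\}\|$.
\end{theorem}

\begin{proof}
Since $M\in U$, Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that Algorithm~2 accepts exactly when $\Gamma\vdash M$. Lemma~\ref{lem:time} gives the bound.
\end{proof}

\section{Elementary Deduction Problem}\label{sec:edp}

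The \emph{elementary deduction problem} (EDP) of Tiu, Gor\'e and Dawson~\cite{TGD} asks, for $\Gamma$ and $M$ ground and in normal form, whether $M\approx_EC[M_1,\dots,M_n]$ for some $E$-context $C$ and $M_j\in\Gamma$. The terms may contain symbols outside $\Sigma_E$. We have allowed such symbols throughout, so Theorems~\ref{thm:main} and~\ref{thm:subterm} hold for EDP with the same hypotheses and bounds.

\subsection{Extension with Blind Signatures}

Let $\Sigma$ be the disjoint union of $\Sigma_E$ and the constructors for pairing, symmetric encryption, public keys, signing and blinding. The sequent calculus $\mathcal S$ of~\cite{TGD}, also given in~\cite[Table~2]{AFN13}, adds the intruder's rules for these constructors. In particular, $\mathsf{sign}(M,K)$ can be obtained from $\mathsf{sign}(\mathsf{blind}(M,R),K)$ and $R$. It is proved in~\cite[Section~4]{TGD} that, if $E$ is AC-convergent with at most one AC symbol, derivability of ground normal sequents in $\mathcal S$ reduces in polynomial time to EDP for $E$. Combining this reduction with Theorems~\ref{thm:main} and~\ref{thm:subterm} gives the following.

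\begin{corollary}
Let $E$ have one AC symbol, and suppose that one of the following holds:
\begin{enumerate}
\item $E$ is a subterm theory with inverses;
\item $E$ is seminormal and locally stable over $\Sigma$, and representatives of $\sat(\Gamma)$ modulo AC are computable in time polynomial in $\|\Gamma\|$.
\end{enumerate}
Then IDP for $E$ combined with blind signatures is decidable in polynomial time on ground inputs in normal form.
\end{corollary}

\section{Conclusion}

Deduction in a locally stable theory is polynomial in the target and the saturated set as soon as its AC symbols are seminormal, whether or not they have inverses. Unless $\mathrm P=\mathrm{NP}$, no weaker family of deductions between multiples suffices. For theories over $\{\oplus\}$ and for commutative monoidal theories, the failure of seminormality makes deduction NP-hard. For subterm theories with inverses, lattices replace the saturated set, and deduction is polynomial in the input even when the group operators occur inside the other rules. We have not classified all locally stable theories: outside the two classes of Theorem~\ref{thm:hard}, we do not claim that seminormality is necessary for an individual theory to be tractable.

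\end{document}
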